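# Locating the Steady State of the Simple Genetic Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The steady state of the large-population simple genetic algorithm is analyzed without assuming that the infinite-population model converges. Under weak selection it obeys Wright's formula on the exponential scale, which makes the algorithm an asymptotic global optimizer. In general, however, it is determined neither by which optimum is fittest nor by the basin in which search begins. After neutral bits are appended to any fitness function, lowering a bounded number of fitness values makes any chosen stable local optimum the long-run state, while transient behavior is preserved. It follows that, for uniform crossover at rate $\chi$ and small mutation, the worst-case ratio of steady-state fitness to optimal fitness is exactly $1-\chi$.

**Keywords**

Steady-state distribution, large deviations, crossover, global optimization, schema theorem.

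## 1. Introduction

A simple genetic algorithm (GA) with positive mutation is an ergodic Markov chain (Davis, 1991; Nix & Vose, 1992). It finds the optimum infinitely often and loses it infinitely often (Rudolph, 1994). Its asymptotic merit therefore depends on which populations occupy most of its time.

Vose (1995) gave a conditional description of those populations. He joined the stable fixed points of the infinite-population model by edges weighted with large-deviation costs, and showed that as the population grows the steady state concentrates at the root of the cheapest spanning intree. The hypotheses are that the model has a Lyapunov function, that its fixed points are hyperbolic, and that the cheapest intree is unique. The edge weights are infima over paths of unbounded length, so the theorem does not reveal whether the root is a good solution. Vose interpreted the root as the fixed point with the largest basin, suggested that it may often be the one reached from a random initial population, and called for study of this connection.

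Later work clarified the hypotheses. Hyperbolicity is generic (Hayes & Gedeon, 2010). Cycling occurs with nonstandard mixing (Wright & Bidwell, 1997), and the continuous-time selection-recombination equation can cycle or be chaotic (Weissman, 2026). An analysis that does without a Lyapunov function is therefore desirable.

The steady state has been located in other regimes. Cerf (1998) obtains concentration on global optima when mutation and crossover vanish and selection becomes infinitely strong. Cerf (2015) studies whether the current best string survives. Wright's (1937) formula describes a diffusion in linkage equilibrium, which approximates populations whose size is of the order of the inverse selection strength (Ethier & Nagylaki, 1989). That approximation does not control the exponentially rare events that matter when population size diverges first. Poulton, Altenberg, and Watkins (2023) obtain an exact formula for a reversible model in which the entire population contributes to each child.

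This paper treats the ordinary two-parent GA, with a fixed crossover rate and with population size tending to infinity first. There are three results.

The first is positive. For any fixed objective function, as selection and mutation weaken together, the exponential rate of the steady state converges to Wright's potential (Theorem 3.4). With suitable constant parameters and no elitism, the GA thus spends almost all its time at nearly optimal populations, however deceptive the objective (Corollary 3.5).

The second shows that, at fixed selection strength, almost no information about the fitness function locates the steady state. Take any fitness function and any local optimum that is stable under crossover, and append neutral bits. Lowering the fitness of a bounded number of strings, an arbitrarily small fraction of the search space, makes that optimum the long-run state. A randomly initialized GA still goes where it went before, and stays there for an exponentially long time (Theorem 6.1). The transient and asymptotic destinations can therefore be prescribed separately.

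The third determines what can be guaranteed. The schema theorem (Holland, 1975) implies that, as mutation vanishes, steady-state mean fitness is at least $1-\chi$ times the optimum. This constant is sharp for every $\chi$, even among functions on which a randomly initialized GA first converges to the optimum (Theorem 6.2).

The last two results come from one mechanism. According to Wright's potential, losing an amount $\sigma$ of log fitness costs $2\sigma$. On long strings, crossover can spread the bits of a few unusual individuals through the whole population and produce the same loss at cost $O(\sigma^2\ln(1/\sigma))$. A descent of any depth, divided into small steps, is then almost free.

The next section fixes the framework. The standard facts used are stated in the Appendix.

## 2. The Finite-Population Model

This section recalls the model of Nix and Vose (1992) and relates probabilities to path costs.

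Let $\Omega=\{0,1\}^\ell$, let $n=2^\ell$, and let $\Lambda$ be the simplex of probability vectors on $\Omega$, with the $\ell_1$ norm $\|\cdot\|$. Its elements are called *populations*. For a positive fitness function $f$, proportional selection is

$$S_f\,p(u)=f(u)p(u)/\langle f,p\rangle .$$

Fix a crossover rate $\chi\in(0,1]$. Let $Rq$ be the distribution of the child of two parents drawn independently from $q$. With probability $1-\chi$ the child copies the first parent. Otherwise it takes each bit from a parent chosen by an independent fair coin. Mutation then flips each bit independently with probability $\mu\in(0,1/2)$. Write $\mathcal G^0_f=RS_f$, and let $\mathcal G$ be $\mathcal G^0_f$ followed by mutation.

The GA with population size $r$ is the chain $X_0,X_1,\dots$ in which $X_{t+1}$ is the empirical distribution of $r$ independent samples from $\mathcal G(X_t)$. Its steady-state distribution is $\pi_r$. With $D$ denoting relative entropy, the *cost* of a step is

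$$\alpha(p,q)=D(q\,\|\,\mathcal G(p)),$$

and the cost of a *path* $p_0,\dots,p_T$ in $\Lambda$ is the sum over its steps.

Every coordinate of $\mathcal G(p)$ is at least $\mu^\ell$, so $\alpha$ is uniformly continuous. Let $\omega$ be $n\ln(r+1)/r$ plus the largest change in $\alpha$ when each argument moves by at most $n/r$. For fixed $f$ and $\mu$, $\omega\to0$ as $r\to\infty$.

LEMMA 2.1: *Let $X_0=p_0$.*

*(a) If every path in a family of length-$T$ paths from $p_0$ costs at least $c$, the chain follows one of them with probability at most $e^{-r(c-T\omega)}$.*

*(b) If $p_0,\dots,p_T$ has cost $c$, then $\mathrm{Prob}\{\|X_T-p_T\|\le n/r\}\ge e^{-r(c+T\omega)}$.*

PROOF: By (A1), there are at most $(r+1)^n$ states, and the transition probability from $p$ to $q$ lies between $(r+1)^{-n}e^{-r\alpha(p,q)}$ and $e^{-r\alpha(p,q)}$. For (a), sum over paths of states. For (b), round each $p_t$ to a state within $n/r$ of it. □

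LEMMA 2.2: *For the stationary chain, every set $A$ and time $T$ satisfy*

$$\mathrm{Prob}\{X_0\in A,\ X_T\notin A\}=\mathrm{Prob}\{X_0\notin A,\ X_T\in A\}.\tag{1}$$

*Every weak limit of $\pi_r$ as $r\to\infty$ is invariant under $\mathcal G$.*

PROOF: Both sides of (1) equal $\pi_r(A)-\mathrm{Prob}\{X_0,X_T\in A\}$. For continuous $\psi$, the expectation of $\psi(X_1)$ given $X_0=p$ converges uniformly to $\psi(\mathcal G(p))$. Integrating against $\pi_r$ gives invariance. □

## 3. Weak Selection

This section computes the exponential rate of the steady state when selection is weak. Fix an objective $g:\Omega\to[0,1]$ and a constant $\nu>0$, and take

$$f=1+sg,\qquad \mu=\nu s,$$

with $s$ small. Constants in "big O" terms do not depend on $s$ or $r$.

Let $K=[0,1]^\ell$, with interior $K^\circ$. Let $\xi(p)\in K$ be the vector of bit frequencies of $p$, let $\Pi(z)$ be the product distribution with bit frequencies $z$, and put $\Delta(p)=\|p-\Pi(\xi(p))\|$. *Wright's potential* is

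$$\Phi(z)=\langle g,\Pi(z)\rangle+\nu\sum_i\ln\big(z_i(1-z_i)\big),$$

with value $-\infty$ on the boundary of $K$. Define

$$v_i(z)=z_i(1-z_i)\,\partial_i\Phi(z),\qquad |h|_z^2=\sum_i z_i(1-z_i)h_i^2 .$$

The field $v$ extends to a polynomial on $K$, with $v_i=\nu$ where $z_i=0$ and $v_i=-\nu$ where $z_i=1$. Its flow $\Theta_t$ therefore maps $K$ into $K^\circ$ for $t>0$. Along the flow, $d\Phi/dt=|\nabla\Phi|_z^2$.

The first lemma is a form of Geiringer's (1944) theorem.

LEMMA 3.1: *For each $\delta>0$ there exist $t_0$ and $\gamma>0$ such that, if $\|p_{t+1}-Rp_t\|\le\gamma$ for $0\le t<t_0$, then $\Delta(p_{t_0})\le\delta$.*

PROOF: The map $R$ preserves $\xi$. Trace the bits of a sample from $R^tp$ back $t$ generations. Two given bits have the same ancestor with probability $(1-\chi/2)^t$. Conditional on all ancestors being distinct, the sample has distribution $\Pi(\xi(p))$. Hence $\Delta(R^tp)\to0$ uniformly in $p$. Uniform continuity of $R$ and $\Delta$ completes the proof. □

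Let $z=\xi(p)$ and $\epsilon=\Delta(p)+s$. Selection adds $s\,\mathrm{Cov}_p(u_i,g)+O(s^2)$ to $z_i$, crossover adds nothing, and mutation adds $\nu s(1-2z_i)+O(s^2)$. Under $\Pi(z)$ the covariance equals $z_i(1-z_i)\partial_i\langle g,\Pi(z)\rangle$. Thus

$$\|\mathcal G(p)-Rp\|=O(s),\qquad \xi(\mathcal G(p))=z+s\,v(z)+O(s\epsilon).\tag{2}$$

Since $\mathcal G(p)=\Pi(z)+O(\epsilon)$, the covariance matrix of its bits is $\mathrm{diag}(z_i(1-z_i))+O(\epsilon)$. For bounded $h\in\mathbb R^\ell$, Taylor expansion gives

$$\ln\sum_u\mathcal G(p)(u)\,e^{s\,h\cdot u}=s\,h\cdot\xi(\mathcal G(p))+\tfrac12s^2|h|_z^2+O(s^2\epsilon).\tag{3}$$

Likewise, the population $q$ proportional to $\mathcal G(p)(u)e^{s\,h\cdot u}$ satisfies

$$\xi_i(q)=z_i+s\big(v_i(z)+z_i(1-z_i)h_i\big)+O(s\epsilon),\qquad \alpha(p,q)=\tfrac12s^2|h|_z^2+O(s^2\epsilon).\tag{4}$$

Call a sequence of pairs $(s,r)$ *admissible* if $s\to0$ and $\omega\le s^3$. Along such a sequence, the errors in Lemma 2.1 are factors $e^{o(rs)}$ for paths of length $O(1/s)$. Put $N=\lfloor1/s\rfloor$.

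A path is *$\delta$-regular* if $\Delta(p_t)\le\delta$ and $|\xi(p_{t+1})-\xi(p_t)|\le\delta$ throughout. By Pinsker's inequality, a step with $\|q-\mathcal G(p)\|>\gamma/2$ costs at least $\gamma^2/8$. Apply this, with (2) and Lemma 3.1, to the steps of the stationary chain from time $-t_0$ to time $N$. Eventually along an admissible sequence,

$$\mathrm{Prob}\{X_0,\dots,X_N\text{ is not $\delta$-regular}\}\le e^{-c_\delta r}\tag{5}$$

for some $c_\delta>0$. This is negligible on the exponential scale $rs$.

LEMMA 3.2: *Let $h:[0,T]\to\mathbb R^\ell$ be continuous, let $z(\cdot)$ solve $\dot z_i=v_i(z)+z_i(1-z_i)h_i$ in $K$, and put $\mathcal A=\frac12\int_0^T|h|_z^2\,dt$. For each $\eta>0$ there exists $\delta>0$ such that, eventually along an admissible sequence, every initial state with $|\xi(X_0)-z(0)|\le\delta$ satisfies*

$$\mathrm{Prob}\{|\xi(X_{\lfloor T/s\rfloor})-z(T)|\le\eta\}\ge e^{-rs(\mathcal A+\eta)}.$$

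PROOF: Starting from $p_0=X_0$, take $p_{t+1}$ proportional to $\mathcal G(p_t)(u)e^{s\,h(st)\cdot u}$. Then $\|p_{t+1}-Rp_t\|=O(s)$, so Lemma 3.1 gives $s\sum_t\Delta(p_t)\to0$ uniformly in $p_0$. By (4), the points $\xi(p_t)$ form an Euler scheme for the differential equation, with total perturbation $o(1)$. Gronwall's inequality keeps them within $O(\delta)+o(1)$ of $z(st)$. The cost is therefore $s(\mathcal A+O(\delta)+o(1))$, and Lemma 2.1(b) applies. □

LEMMA 3.3: *Let $K'\subset K^\circ$ be compact, let $\delta$ be sufficiently small, and let $s\le\delta$. Suppose a $\delta$-regular path $p_0,\dots,p_T$ with $T\le N$ has cost $s\kappa$, and write $z_t=\xi(p_t)$.*

*(a) If $T=N$, then $|z_N-\Theta_1(z_0)|=O(\delta+\sqrt\kappa)$.*

*(b) If $z_0,\dots,z_{T-1}\in K'$, then $\kappa\ge2\Phi(z_0)-2\Phi(z_T)-O(\delta)$, with a constant depending on $K'$.*

PROOF: The Pinsker and Cauchy–Schwarz inequalities give $\sum_t\|p_{t+1}-\mathcal G(p_t)\|\le\sqrt{2\kappa}$. Part (a) follows from (2) and Gronwall's inequality.

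For (b), write $\alpha_t=\alpha(p_t,p_{t+1})$ and take $h=-2\nabla\Phi(z_t)$, so that $h\cdot v(z_t)+\frac12|h|_{z_t}^2=0$. The variational inequality in (A2), with (2) and (3), gives

$$\alpha_t\ge-2s\,\nabla\Phi(z_t)\cdot(z_{t+1}-z_t)-O(s^2\delta).$$

Pinsker's inequality and (2) give $|z_{t+1}-z_t|^2=O(\alpha_t+s^2)$. Expanding $\Phi$ to second order near $K'$ now yields

$$(1+O(s))\,\alpha_t\ge2s\big(\Phi(z_t)-\Phi(z_{t+1})\big)-O(s^2\delta).$$

Sum over the at most $1/s$ steps, and note that $\Phi$ is bounded near $K'$. □

THEOREM 3.4: *Let $I=2(\max\Phi-\Phi)$. For every closed $C\subset K$ and relatively open $U\subset K$,*

$$\limsup_{s\to0}\ \limsup_{r\to\infty}\ \frac1{rs}\ln\pi_r\{\xi\in C\}\le-\inf_CI,$$

$$\liminf_{s\to0}\ \liminf_{r\to\infty}\ \frac1{rs}\ln\pi_r\{\xi\in U\}\ge-\inf_UI.$$

PROOF: If either bound failed, it would fail along an admissible sequence. By (A4), along a subsequence the distributions of $\xi$ satisfy a large deviation principle with speed $rs$ and some rate function $J$. It suffices to show that $J=I$.

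Stationarity, Lemma 3.2, and lower semicontinuity give

$$J(z(T))\le J(z(0))+\mathcal A\tag{6}$$

for every curve in that lemma. Every $C^1$ curve in $K^\circ$ qualifies, for a suitable $h$. Put $W=J+2\Phi$ on $K^\circ$. Inequality (6) has three consequences.

1. Taking $h=0$ shows that $J$ is nonincreasing along the flow, so $J$ has a zero in $K^\circ$. Moving along segments at unit speed then shows that $J$ is finite and locally Lipschitz on $K^\circ$.
2. A reversed orbit has $h=-2\nabla\Phi$, and its action $\mathcal A$ is twice the drop in $\Phi$. Hence $W$ is nondecreasing along the flow.
3. A $C^1$ arc in $\{v=0\}$, traversed in either direction in time $T$, has action $O(1/T)$. Both $J$ and $\Phi$ are therefore constant on it. By (A5) and continuity, $W$ takes finitely many values on $\{v=0\}$.

Suppose $W$ is not constant. Its local minimum values form a countable set, since each is the infimum of $W$ over a member of a countable base. Choose a value $c$ of $W$ that is neither a local minimum value nor attained on $\{v=0\}$. Let $Z=\{z\in K^\circ:W(z)=c\}$. Superlevel sets of $\Phi$ are compact in $K^\circ$, so $\Phi$ attains a maximum $M$ on $Z$. Let $Z^*$ be the set of maximizers. On $Z^*$, $J$ equals $J^*=c-2M$. Define the relatively open set

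$$A=\{z\in K^\circ:W(z)<c\}\cup\{z\in K:\Phi(z)<M-1\}.$$

If $z\in Z^*$, then $v(z)\ne0$, so $\Phi(\Theta_1z)>M$ and $\Theta_1z\notin Z$. Monotonicity forces $W(\Theta_1z)>c$. Thus

$$\Theta_1z\notin\overline A\qquad\text{for all }z\in Z^*.\tag{7}$$

Write $z_t=\xi(X_t)$ for the stationary chain. The two directions of passage across the boundary of $A$ will be shown to violate (1).

Because $c$ is not a local minimum value, each point of $Z^*$ is a limit of points $a\in A$. For $a$ close enough, $\Theta_1a\notin\overline A$ by (7). Lemma 3.2 with $h=0$, and continuity of $J$, give

$$\mathrm{Prob}\{z_0\in A,\ z_N\notin A\}\ge e^{-rs(J^*+o(1))}.\tag{8}$$

For the other direction, each point $z$ of the compact set $K\setminus A\subset K^\circ$ has a neighborhood $U_z$ and a constant $\varepsilon_z>0$ such that eventually

$$\mathrm{Prob}\{z_0\in U_z,\ z_N\in A\}\le e^{-rs(J^*+\varepsilon_z)}.\tag{9}$$

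By (5), only $\delta$-regular paths need be considered in proving (9), with $\delta$ as small as desired. There are three cases.

- *$J(z)>J^*$.* The large deviation upper bound for $z_0$ suffices.
- *$z\in Z^*$.* By (7) and Lemma 3.3(a), there is an $\varepsilon>0$ such that all regular paths starting near $z$ and ending in $A$ cost at least $s\varepsilon$. Choose $U_z$ so that also $J>J^*-\varepsilon/2$ on its closure, and use Lemma 2.1(a).
- *$J(z)\le J^*$ and $z\notin Z^*$.* Since $W(z)\ge c$, we have $\Phi(z)\ge M$. Equality $W(z)=c$ would put $z$ in $Z^*$, so $W(z)>c$ and $\Phi(z)>M$. On a regular path from near $z$ to $A$, let $t$ be the first time at which $\Phi(z_t)\le M$ or $z_t\in A$. If $\Phi(z_t)>M$, then $W(z_t)<c\le W(z_{t-1})$, and the segment between these points meets $Z$. In either event $\Phi(z_t)\le M+O(\delta)$. Lemma 3.3(b), with $K'=\{\Phi\ge M\}$, bounds the cost below by $s(2\Phi(z_0)-2M-O(\delta))$. Adding the rate for $z_0\in U_z$ gives an exponent arbitrarily close to $W(z)-2M>J^*$.

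Finitely many of the $U_z$ cover $K\setminus A$, so (8) and (9) contradict (1). Hence $W$ is constant. Since the minimum of $J$ on $K^\circ$ is zero, $J=I$ there. At a boundary point, $J(z)\ge J(\Theta_tz)\to\infty$ as $t\downarrow0$. □

COROLLARY 3.5: *Let $\varepsilon>0$, and let $\nu\le1/2$ satisfy $\ell\nu(1+\ln(2/\nu))<\varepsilon/2$. For every objective $g$ and all sufficiently small $s$,*

$$\lim_{r\to\infty}\pi_r\{p:\langle g,p\rangle\ge\max g-\varepsilon\}=1.$$

PROOF: Evaluate $\Phi$ at the point differing from an optimal string by $\nu$ in each coordinate. This gives $\max\Phi>\max g-\varepsilon/2$. Since $\Phi(z)\le\langle g,\Pi(z)\rangle$, the rate $I$ is bounded away from zero where $\langle g,\Pi(z)\rangle\le\max g-\varepsilon/2$. For small $s$, that set has vanishing probability by Theorem 3.4. So does $\{\Delta>\varepsilon/2\}$, by the argument for (5). □

The proofs in this section apply to any crossover by masks that separates each pair of positions with positive probability, including one-point crossover.

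## 4. Stable Vertices

From here on, $f$ is an arbitrary positive fitness function. The purpose of this section is to bound the cost of leaving a local optimum, uniformly over the modifications of $f$ made later.

Let $d$ denote Hamming distance. A string $x$ is *stable* for $f$ if

$$\lambda_u=\frac{f(u)}{f(x)}\big(1-\chi+\chi2^{1-d(u,x)}\big)<1\qquad\text{for all }u\ne x.$$

This is the linear stability condition for the population consisting entirely of $x$ (Vose & Wright, 1995). A unique global optimum is stable. If $(1-\chi/2)\max f<\min f$, so is every strict local optimum.

An *extension* of $f$ is a function $F$ on $\Omega\times\{0,1\}^j$, for some $j\ge0$, with $0<F(u,w)\le f(u)$. It *preserves* $x$ if $F(x,w)=f(x)$ for all $w$. The notation of Section 2 now refers to the GA on $F$, and $\bar p$ denotes the marginal of $p$ on $\Omega$. Crossover and mutation commute with taking marginals.

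LEMMA 4.1: *Let $x$ be stable for $f$. There exist $\Gamma\ge1$, $\theta\in(0,1)$, and $v_0>0$, depending only on $f,x,\chi$, such that $V(p)=\sum_{u\ne x}\Gamma^{d(u,x)}\bar p(u)$ satisfies*

$$V(p)\le v_0\ \Longrightarrow\ V(\mathcal G(p))\le\theta V(p)+\ell\Gamma^\ell\mu$$

*for every extension preserving $x$. The case $\mu=0$ is included.*

PROOF: Choose $\Gamma$ so that

$$\theta_0=\max_{u\ne x}\Big(\lambda_u+\frac{2f(u)}{\Gamma f(x)}\Big)<1.$$

Write $V=V(p)$, and let $q$ be the marginal of $S_Fp$. Since $\bar p(x)\ge1-V$,

$$q(u)\le\frac{f(u)\,\bar p(u)}{f(x)(1-V)}.$$

Crossing $x$ with a string $u$ at distance $d$ returns $u$ with probability $2^{-d}$, and otherwise returns a string closer to $x$. Hence, with $d=d(u,x)$,

$$V(Rq)\le\sum_{u\ne x}q(u)\Big[(1-\chi)\Gamma^d+2\chi\big(2^{-d}\Gamma^d+\Gamma^{d-1}\big)\Big]+\Gamma^\ell(1-q(x))^2\le\theta_0V+O(V^2).$$

Take $\theta=(1+\theta_0)/2$ and $v_0$ small. Mutation affects the first $\ell$ bits with probability at most $\ell\mu$. □

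The next argument compares the costs of entry and exit, in the manner of Freidlin and Wentzell (1984) and Ellison (2000).

LEMMA 4.2: *Let $x$ be stable for $f$. There exist positive $c_0,C_0,\mu_0$, depending only on $f,x,\chi$, with the following property. Suppose $F$ is an extension preserving $x$, and $\mu<\mu_0$. Suppose also that, for some $T$, every population has a length-$T$ path of cost at most $c_0/2$ to a population with $\bar p(x)=1$. Then*

$$\lim_{r\to\infty}\pi_r\{\bar p(x)\ge1-C_0\mu\}=1.$$

PROOF: Let $B=\{V\le v_0\}$, and choose $\mu_0$ so that $V\le(1+\theta)v_0/2$ on $\mathcal G(B)$. By Pinsker's inequality, any step leaving $B$ costs at least

$$c_0=\tfrac12\big((1-\theta)v_0/(2\Gamma^\ell)\big)^2.$$

For large $r$, Lemma 2.1 and (1) give

$$(1-\pi_r(B))\,e^{-r(c_0/2+T\omega)}\le T\,e^{-r(c_0-\omega)}.$$

Thus $\pi_r(B)\to1$. Every weak limit of $\pi_r$ is invariant and supported in $B$. Iterating Lemma 4.1 confines its support to $\{V\le\ell\Gamma^\ell\mu/(1-\theta)\}$. Take $C_0=2\ell\Gamma^\ell/(1-\theta)$. □

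## 5. Inexpensive Paths

This section constructs the paths required by Lemma 4.2. They start from arbitrary populations, so no knowledge of the attractors of $\mathcal G$ is needed.

Fix a fitness function $F$ on strings of length $L$. A *schema* is a set of strings obtained by fixing some bits. On populations supported in a schema, $\mathcal G^0_F$ acts as the mutation-free GA on the free bits.

Write $H\xrightarrow{c}H'$ if, for every $\varepsilon>0$ and all sufficiently small $\mu$, there is a $T$ such that every population supported in $H$ has a length-$T$ path of cost at most $c+\varepsilon$ to one supported in $H'$. These relations compose, and their costs add.

Let $\alpha^0(p,q)=D(q\,\|\,\mathcal G^0_Fp)$. Coordinatewise, $\mathcal G(p)\ge(1-\mu)^L\mathcal G^0_Fp$ and $\mathcal G(p)\ge\mu^L$. With convexity of $D$, this gives

$$\alpha(p,q)\le\alpha^0(p,q)+2L\mu,\qquad \alpha\big(p,(1-\eta)\mathcal G^0_Fp+\eta q\big)\le2L\mu+\eta L\ln(1/\mu)\tag{10}$$

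for all populations $p,q$ and all $\eta\in[0,1]$.

When one bit is singled out, write strings as $(w,i)$, where $i$ is the value of that bit. Let $B_\beta$ be the distribution of a bit with mean $\beta$.

LEMMA 5.1: *(a) $R(q\otimes B_\beta)=Rq\otimes B_\beta$.*

*(b) Suppose $F(w,1)\ge F(w,0)$ for all $w$. If $p(w,1)\ge\rho\,p(w,0)$ for all $w$, the same holds for $\mathcal G^0_Fp$.*

PROOF: Condition on the parent that supplies the distinguished bit. This gives

$$Rp(w,i)=\sum_{w'}p(w',i)\,P(w',w),$$

where the stochastic matrix $P$ depends only on the marginal of $p$ on the other bits, and not on $i$. Part (a) follows, and $R$ preserves the inequalities in (b). So does selection, by the hypothesis on $F$. □

LEMMA 5.2: *Suppose that setting a certain free bit of a schema $H$ to the value $i$ never lowers fitness within $H$. If $H'$ is the resulting subschema, then $H\xrightarrow{0}H'$.*

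PROOF: Assume $i=1$. First move from $p$ to $(1-\mu)\mathcal G^0_Fp+\mu q$, where $q$ is $\mathcal G^0_Fp$ with the bit overwritten by 1. The inequalities of Lemma 5.1(b) now hold with $\rho=\mu$.

Let $\tau=\sqrt\mu$. For $\lceil2\tau^{-1}\ln(1/\mu)\rceil$ steps, move from the current $p$ to the population proportional to $\mathcal G^0_Fp(w,i)\,e^{\tau i}$. Each step multiplies $\rho$ by $e^\tau$ and has $\alpha^0\le\tau^2/8$, by (A3). At the end $\rho\ge1/\mu$.

Finally, move to $\mathcal G^0_Fp$ conditioned on $i=1$, for which $\alpha^0\le\ln(1+\mu)$. By (10), the total cost is $O(L\sqrt\mu\ln(1/\mu))$. □

The next lemma shows that a loss of fitness can be bought at a cost much smaller than the loss.

LEMMA 5.3: *Let $0<\sigma\le1/2$ and $m\ge\sigma^{-7}$. Let $h,h'$ be positive functions on $\Omega$ with $h'\le h\le e^\sigma h'$. Suppose the free bits of $H$ consist of $u\in\Omega$ and a block of $m+1$ further bits, and that fitness on $H$ is $h(u)$ when the block is zero and $h'(u)$ otherwise. Let $H_0$ and $H_1$ be the subschemata in which the block is all zeros and all ones. Then*

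$$H_0\xrightarrow{\ C\sigma^2\ln(1/\sigma)\ }H_1,$$

*where $C$ depends only on $\ell$ and $\chi$.*

PROOF: Write the block as $(a,i)$ with $a\in\{0,1\}^m$, and put $\varepsilon=\sigma^2$. Let $A_\eta$ give mass $1-\eta$ to $0^m$ and mass $\eta$ to $1^m$, and let $\gamma_\eta=A_\eta\otimes B_\eta$. The path has three phases, with $O(\ln(1/\mu))$ steps in all for fixed $\sigma$. By (10), it suffices to bound $\alpha^0$ after the first step.

*Phase 1: Creating a small minority.* Let $\eta_0$ be the largest number $\varepsilon2^{-j}$, $j\ge0$, not exceeding $\mu$. From the initial population $q\otimes\gamma_0$, move to $\mathcal G^0_hq\otimes\gamma_{\eta_0}$. By (10), the cost vanishes as $\mu\to0$. Then make steps of the form

$$q\otimes\gamma_\eta\ \longmapsto\ \mathcal G^0_hq\otimes\gamma_{2\eta}$$

until the parameter reaches $\varepsilon$.

To bound their cost, let $\vartheta_w=1$ for the zero block and $\vartheta_w=e^{-\sigma}$ for other blocks $w$. After selection, $(u,w)$ has probability at least $\vartheta_w\gamma_\eta(w)\,S_hq(u)$. Two parents with block $w$ have a child with block $w$, so

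$$\mathcal G^0_F(q\otimes\gamma_\eta)(u,w)\ge\big(\vartheta_w\gamma_\eta(w)\big)^2\,\mathcal G^0_hq(u).$$

The step therefore has

$$\alpha^0\le-2\sum_w\gamma_{2\eta}(w)\ln\big(\vartheta_w\gamma_\eta(w)\big)\le-4\ln(1-\eta)+8\eta\ln(e^\sigma/\eta^2).$$

Summing over $\eta=\varepsilon/2,\varepsilon/4,\dots$ gives $O(\varepsilon\ln(1/\varepsilon))$, independently of $m$ and $\mu$.

*Phase 2: Spreading its bits.* The population is now $p_0\otimes B_\varepsilon$, where $p_0=q\otimes A_\varepsilon$ for some $q$. Regard $h'$ as a fitness function that ignores the block, and define $p_{t+1}=\mathcal G^0_{h'}p_t$. We claim that, with $\kappa=\chi2^{-\ell-1}$,

$$S_{h'}p_t\{a=0^m\}\le\big((1-\kappa)^t+1/m\big)/\varepsilon.\tag{11}$$

Apply Lemma 5.1(a) to the marginal on $(u,a_j)$. It shows that, under every $p_t$, each single bit $a_j$ has mean $\varepsilon$ and is independent of $u$. For $j\ne k$, let $c_t$ be the maximum over $u$ of the absolute conditional covariance of $a_j$ and $a_k$ given $u$. Selection by $h'$ does not change conditional distributions given $u$.

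Condition on the $u$-parts of both parents and on all crossover choices. The child's bits $a_j,a_k$ then have mean $\varepsilon$. Their covariance is zero if they come from different parents, and is at most $c_t$ in absolute value otherwise.

Let $\tilde q$ be the distribution of a selected parent's $u$-part. A child with part $u$ arises without crossover with probability $(1-\chi)\tilde q(u)$, and with crossover with probability at least $\chi2^{-\ell}\tilde q(u)$. Given its $u$-part, the child therefore took $a_j$ and $a_k$ from different parents with probability at least $\kappa$. It follows that $c_{t+1}\le(1-\kappa)c_t$, and $c_0\le\varepsilon$.

The average of the $m$ bits thus has mean $\varepsilon$ and variance at most $\varepsilon((1-\kappa)^t+1/m)$ under $S_{h'}p_t$. Chebyshev's inequality proves (11).

Follow the path $p_t\otimes B_\varepsilon$ for $T=\lceil7\kappa^{-1}\ln(1/\sigma)\rceil$ steps. By Lemma 5.1(a), it is an orbit of $\mathcal G^0_{h'}$. The function $\psi=\ln(F/h')$ takes values in $[0,\sigma]$ on $H$. By (A2) and (A3), the step from a point $p$ of this path has

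$$\alpha^0=D(RS_{h'}p\,\|\,RS_Fp)\le2D(S_{h'}p\,\|\,S_Fp)\le\sigma^2/4.$$

The phase costs $O(\sigma^2\ln(1/\sigma))$. For all $t\ge T$, the right side of (11) is at most $2\sigma^5$.

*Phase 3: Fixing the last bit.* Let $T'=\lceil\sigma^{-4}\rceil$ and $\beta_j=\varepsilon+j(1-\varepsilon)/T'$. Follow $p_{T+j}\otimes B_{\beta_j}$ for $0\le j\le T'$. The target of step $j$ is $R(S_{h'}p_{T+j}\otimes B_{\beta_{j+1}})$. Since $\psi\ge0$ and $\psi$ vanishes unless $a=0^m$, (A2) and (11) give

$$\begin{aligned}\alpha^0&\le2D\big(S_{h'}p_{T+j}\otimes B_{\beta_{j+1}}\ \big\|\ S_F(p_{T+j}\otimes B_{\beta_j})\big)\\&\le2D(B_{\beta_{j+1}}\|B_{\beta_j})+2\ln\big(1+2\sigma^5(e^\sigma-1)\big).\end{aligned}$$

The logarithmic terms sum to $O(\sigma^2)$. So do the others, because

$$\sum_{j<T'}\frac{(\beta_{j+1}-\beta_j)^2}{\beta_j(1-\beta_j)}\le\frac1{T'\varepsilon}+\frac{1+\ln T'}{T'}=O(\sigma^2).$$

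The population is now supported where $i=1$. There the bits of $a$ do not affect fitness, and Lemma 5.2 sets them all to 1 at cost zero. □

## 6. Prescribing the Steady State

This section assembles the preceding lemmas into the main theorem and derives the sharp performance guarantee.

THEOREM 6.1: *Let $f$ be any positive fitness function, and let $x$ be stable for $f$. There exist constants $M$ and $C_0$ such that, for every $k\ge1$, some function $F(u,a,b)$ on $\Omega\times\{0,1\}^M\times\{0,1\}^k$ has the following properties.*

*(a) $\min f\le F(u,a,b)\le f(u)$, and $F(u,a,b)=f(u)$ whenever $b\ne0^k$. Thus at most $2^{\ell+M}$ values are altered, regardless of $k$.*

*(b) For all sufficiently small $\mu$,*

$$\lim_{r\to\infty}\pi_r\{\bar p(x)\ge1-C_0\mu\}=1.$$

*(c) Suppose the orbit of the uniform population under $\mathcal G^0_f$ converges to a stable string $y$, and let $\delta>0$. For sufficiently large $k$ and sufficiently small $\mu$, there exist $T_0$ and $c>0$ as follows. Start the GA on $F$ from $r$ independent uniform strings. With probability tending to 1 as $r\to\infty$, in every generation from $T_0$ to $e^{cr}$ a proportion at least $1-\delta$ of the population has $u=y$ and $b\ne0^k$.*

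PROOF: Stability implies that $f$ is not constant. Let $c_0$ be as in Lemma 4.2 and $C$ as in Lemma 5.3. For an integer $N$, put $\sigma=N^{-1}\ln(\max f/\min f)$. Choose $N$ so large that

$$\sigma\le1/2,\qquad NC\sigma^2\ln(1/\sigma)\le c_0/4.$$

This is possible because $N\sigma$ is constant. For $0\le j\le N$, define

$$h_j(x)=f(x),\qquad h_j(u)=\max\{\min f,\ e^{-j\sigma}f(u)\}\quad(u\ne x).$$

Then $h_0=f$ and $h_j\le h_{j-1}\le e^\sigma h_j$, and $h_N$ equals $\min f$ away from $x$.

Let $m=\lceil\sigma^{-7}\rceil$ and $M=N(m+1)$. Divide $a$ into $N$ blocks of $m+1$ bits, and let $j(a)$ count its nonzero blocks. Set

$$F(u,a,b)=\begin{cases}h_{j(a)}(u)&\text{if }b=0^k,\\ f(u)&\text{otherwise.}\end{cases}$$

This is an extension preserving $x$, and it satisfies (a).

To prove (b), start from any population and proceed as follows.

1. Fix $b_1=1$. This never lowers fitness.
2. Fix all other bits of $b$, and all bits of $a$, to 0. They are neutral when $b_1=1$.
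3. Fix $b_1=0$. This bit is neutral when $a=0^M$.
4. For $j=1,\dots,N$, change block $j$ from all zeros to all ones, using Lemma 5.3 with $h=h_{j-1}$ and $h'=h_j$.
5. Fix the bits of $u$ to those of $x$. This never lowers $h_N$.

Steps 1, 2, 3, and 5 have cost zero by Lemma 5.2, and step 4 has cost at most $c_0/4$. For small $\mu$, the hypothesis of Lemma 4.2 holds, and (b) follows.

For (c), let $E$ be the compact set of populations satisfying $p(w,1)\ge\frac12p(w,0)$ for all $w$, whichever bit of $b$ is singled out. The uniform population is in its interior. Summing these inequalities shows that $p\{b=0^k\}\le(2/3)^k$ on $E$.

Selection and crossover preserve each inequality, by Lemma 5.1(b). Mutation of the other bits preserves it and makes $p(w,0)+p(w,1)$ positive. Mutation of the distinguished bit moves the ratio toward 1, making the inequality strict. Hence $\mathcal G$ maps $E$ into its interior. Moreover, by (a), for $p\in E$,

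$$\big\|\overline{\mathcal G(p)}-\mathcal G^0_f\bar p\big\|=O\big(\mu+(2/3)^k\big),\tag{12}$$

with a constant depending only on $f$.

Take $V$ and $v_0$ from Lemma 4.1 for the string $y$, decreasing $v_0$ so that $v_0\le\delta/2$. Choose $T_0$ so that the $\mathcal G^0_f$-orbit of the uniform population has $V<v_0/2$ at time $T_0$. Let $E'=E\cap\{V\le v_0\}$.

For large $k$ and small $\mu$, (12) puts the $\mathcal G$-orbit of the uniform population in the interior of $E'$ at time $T_0$. By the law of large numbers, $X_{T_0}\in E'$ with probability tending to 1. Lemma 4.1 for $\mathcal G^0_f$, together with (12), also shows that $\mathcal G$ maps $E'$ into its interior. By compactness and Pinsker's inequality, every step leaving $E'$ costs at least some $2c>0$. The probability of leaving within $e^{cr}$ generations is then at most $e^{-r(c-\omega)}$. Taking $(2/3)^k\le\delta/2$ proves (c). □

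Three remarks indicate the scope of the theorem.

- Exact neutrality is not essential. Once $\mu$ is fixed, the path and trapping inequalities have slack, so (b) and (c) persist under small perturbations of $F$.
- Appending further bits that $F$ ignores does not change the marginal chain. The customary mutation rate of one over the string length is therefore covered.
- Any secret string can replace $0^k$. If $f$ has two stable strings, telling which has been made the long-run state requires $\Omega(2^k)$ fitness evaluations in the worst case. This is a constant fraction of the search space.

THEOREM 6.2: *Let $\chi\in(0,1]$.*

*(a) For every positive $f$ and every $\mu\in(0,1/2)$,*

$$\liminf_{r\to\infty}\int\langle f,p\rangle\,d\pi_r\ge(1-\chi)(1-\mu)^\ell\max f.$$

*(b) For every $\varepsilon>0$ there is a positive $F$ such that, for all sufficiently small $\mu$,*

$$\limsup_{r\to\infty}\int\langle F,p\rangle\,d\pi_r\le(1-\chi+\varepsilon)\max F.$$

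*Yet, with probability tending to 1, a randomly initialized GA on $F$ has a proportion at least $1-\varepsilon$ of globally optimal strings in every generation from some fixed $T_0$ to $e^{cr}$, where $c>0$.*

PROOF: For (a), assume $\chi<1$ and let $y$ be optimal. Counting unmutated copies of $y$ gives the schema inequality

$$\mathcal G(p)(y)\ge(1-\chi)(1-\mu)^\ell f(y)\,p(y)/\langle f,p\rangle.$$

A weak limit $\pi$ of $\pi_r$ is invariant, so $p(y)\ge\mu^\ell$ on its support. Take logarithms and integrate against $\pi$. The terms $\ln\mathcal G(p)(y)$ and $\ln p(y)$ cancel, and Jensen's inequality gives (a).

For (b), assume $\varepsilon<\chi$. Let $\beta=1-\chi+\varepsilon/2$, and choose $\ell$ with $\chi2^{1-\ell}<\varepsilon/2$. Put $x=0^\ell$ and $y=1^\ell$. Define $f(x)=\beta$, $f(y)=1$, and $f=\eta\le\beta/2$ elsewhere. Both $x$ and $y$ are stable.

Consider the mutation-free orbit of the uniform population when $\eta=0$. After selection, only $x$ and $y$ have mass, say $q_x$ and $q_y$, and initially $q_y/q_x=1/\beta>1$. Each generation multiplies this ratio by

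$$\frac1\beta\cdot\frac{1-\chi+\chi(q_y+2^{1-\ell}q_x)}{1-\chi+\chi(q_x+2^{1-\ell}q_y)}\ge\frac1\beta,$$

so the orbit converges to $y$. The contracting neighborhood of $y$ that Lemma 4.1 provides for $\eta=\beta/2$ serves for all smaller $\eta>0$, since these give extensions preserving $y$. By continuity, the orbit enters it, and converges to $y$, for some positive $\eta$.

Apply Theorem 6.1 to this $f$ and $x$, with $\delta=\varepsilon$. The limiting steady-state mean fitness is at most $\beta+C_0\mu$, while $\max F=1$. The strings with $u=y$ and $b\ne0^k$ are globally optimal. □

The final result shows that no single selection strength makes the GA a global optimizer on all objectives.

COROLLARY 6.3: *For every $s\in(0,\chi/2]$ and $\varepsilon\in(0,1)$, there is an objective $g$ with values in $[0,1]$ and maximum 1 such that, with fitness $1+sg$ and any sufficiently small $\mu$,*

$$\lim_{r\to\infty}\pi_r\{\langle g,p\rangle\le\varepsilon\}=1.$$

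PROOF: Let $f(00)=1+s\varepsilon/2$, $f(11)=1+s$, and $f(01)=f(10)=1$. The string $00$ is stable because $(1+s)(1-\chi/2)<1$. Apply Theorem 6.1 with $x=00$, and put $g=(F-1)/s$. □

## 7. Conclusion

The steady state of the large-population simple GA has been studied without assuming a Lyapunov function, hyperbolicity, or a unique cheapest intree. The findings are these:

- For a fixed objective and weak selection, the steady state follows Wright's potential. If mutation is also small relative to selection, the GA is an asymptotic global optimizer.
- At fixed selection strength, a negligible set of strings can make any stable local optimum the long-run state, without changing where a randomly initialized GA first settles.
- With uniform crossover at rate $\chi$ and vanishing mutation, the fraction of optimal fitness guaranteed in the long run is exactly $1-\chi$.

These findings are consistent with the theorem of Vose (1995), in which "largest basin" is defined by the cheapest intree. They show that the long-run basin need not be the one containing a random initial population.

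The conjecture that the cheapest intree is generically unique is not settled here. Nor are bounds obtained on the population sizes required. The results of Section 6 are proved only for uniform crossover, and the corresponding constant for one-point crossover remains to be determined.

## References

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry.* Springer.

Cerf, R. (1998). Asymptotic convergence of genetic algorithms. *Advances in Applied Probability, 30*, 521–550.

Cerf, R. (2015). The quasispecies regime for the simple genetic algorithm with roulette-wheel selection. arXiv:1506.09081.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Wiley.

Davis, T. (1991). *Toward an extrapolation of the simulated annealing convergence theory onto the simple genetic algorithm.* Ph.D. dissertation, University of Florida.

Dembo, A., & Zeitouni, O. (1998). *Large deviations techniques and applications* (2nd ed.). Springer.

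Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies, 67*, 17–45.

Ethier, S. N., & Nagylaki, T. (1989). Diffusion approximations of the two-locus Wright–Fisher model. *Journal of Mathematical Biology, 27*, 17–28.

Freidlin, M. I., & Wentzell, A. D. (1984). *Random perturbations of dynamical systems.* Springer.

Geiringer, H. (1944). On the probability theory of linkage in Mendelian heredity. *Annals of Mathematical Statistics, 15*, 25–57.

Hayes, C., & Gedeon, T. (2010). Hyperbolicity of the fixed point set for the simple genetic algorithm. *Theoretical Computer Science, 411*, 2368–2383.

Holland, J. H. (1975). *Adaptation in natural and artificial systems.* University of Michigan Press.

Nix, A., & Vose, M. D. (1992). Modeling genetic algorithms with Markov chains. *Annals of Mathematics and Artificial Intelligence, 5*, 79–88.

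Poulton, J. M., Altenberg, L., & Watkins, C. (2023). Evolution with recombination as Gibbs sampling. *Theoretical Population Biology, 151*, 28–43.

Rudolph, G. (1994). Convergence analysis of canonical genetic algorithms. *IEEE Transactions on Neural Networks, 5*, 96–101.

Vose, M. D. (1995). Modeling simple genetic algorithms. *Evolutionary Computation, 3*, 453–472.

Vose, M. D., & Wright, A. H. (1995). Stability of vertex fixed points and applications. In *Foundations of genetic algorithms 3.* Morgan Kaufmann.

Weissman, D. B. (2026). Constant selection on haplotypes can maintain genetic diversity and lead to cycles and chaos. arXiv:2612.27555.

Wright, A. H., & Bidwell, G. (1997). A search for counterexamples to two conjectures on the simple genetic algorithm. In *Foundations of genetic algorithms 4.* Morgan Kaufmann.

Wright, S. (1937). The distribution of gene frequencies in populations. *Proceedings of the National Academy of Sciences, 23*, 307–320.

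## Appendix

This section states the standard results used above. For (A1) and (A2), see Cover and Thomas (2006) and Dembo and Zeitouni (1998).

**(A1) Types.** There are at most $(r+1)^n$ empirical distributions of $r$ samples on $n$ points. If the samples are independent with distribution $p$, each such distribution $q$ has probability between $(r+1)^{-n}e^{-rD(q\|p)}$ and $e^{-rD(q\|p)}$.

**(A2) Relative entropy.** The function $D$ is convex and satisfies

$$D(q\|p)\ge\tfrac12\|q-p\|^2,\qquad D(q\|p)\ge\langle\psi,q\rangle-\ln\langle e^\psi,p\rangle,\qquad D(B_{\beta'}\|B_\beta)\le\frac{(\beta'-\beta)^2}{\beta(1-\beta)}.$$

The first is Pinsker's inequality, and the second is the variational inequality, valid for every function $\psi$. Relative entropy is additive over products and does not increase under a Markov kernel. Applied to the pair of parents, this gives $D(Rq\|Rp)\le2D(q\|p)$.

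**(A3) Tilting.** If $q$ is proportional to $pe^\psi$ and $\psi$ takes values in an interval of length $\sigma$, then $D(q\|p)$ and $D(p\|q)$ are at most $\sigma^2/8$. Indeed, each is a first-order Taylor remainder of $t\mapsto\ln\langle e^{t\psi},p\rangle$ over $[0,1]$. The second derivative of that function is a variance, and is at most $\sigma^2/4$.

**(A4) Subsequential large deviations** (Dembo & Zeitouni, 1998, Section 4.1). Let $P_j$ be probability measures on a compact metric space, and let $a_j\to\infty$. There are a subsequence and a lower semicontinuous function $J$, with values in $[0,\infty]$ and minimum 0, such that

$$\limsup a_j^{-1}\ln P_j(C)\le-\inf_CJ,\qquad\liminf a_j^{-1}\ln P_j(U)\ge-\inf_UJ$$

for all closed $C$ and open $U$.

**(A5) Semialgebraic sets** (Bochnak, Coste, & Roy, 1998, Chapter 2). A set defined by finitely many polynomial equations and inequalities has finitely many connected components. Any two points of a component are joined within it by a continuous path that is $C^1$ except at finitely many parameter values.
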